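\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks

\begin{document}

\title{Optimal Stabilizing Rate of Discrete-Time Linear Systems with Multiplicative Noise: Attainment, and Tight Certificates at Every Point of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
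\maketitle

\begin{abstract}
Jia, Ni and Wang enclose the optimal mean-square stabilizing rate of a discrete-time linear system with multiplicative noise between two bounds computed from a regularized Riccati fixed point. The gap between these bounds need not close. This paper determines when it closes and constructs stronger bounds. First, for every system, one constant gain attains the optimal rate over all adapted controls, from all initial states at once, and the squared rate is an eigenvalue of the homogeneous Riccati operator on the semidefinite cone. Consequently, the upper bound always converges, with error $O(\tau^{1/(2n-1)})$, where $\tau$ is the regularization parameter and $n$ the state dimension. This exponent is sharp. Second, the lower bound converges to the optimal rate if and only if all nonzero initial states have the same optimal rate, which fails on an open set of systems. Third, we obtain a new lower bound by reversing the signs of the smallest eigenvalues of the fixed point. For systems without redundant inputs, the new gap closes if and only if the optimal rate is continuous in the coefficients at the given system. We characterize these systems geometrically and show that they include almost every system. At any other system, no family of lower bounds continuous in the coefficients can be tight. At a point of continuity and for each sufficiently small fixed $\tau$, $N$ further Riccati steps reduce the squared gap to $O(\log N/N)$, and this order is also sharp.
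\end{abstract}

\section{Introduction}

For a plant with randomly fluctuating coefficients, a designer needs to know how fast feedback can make the second moment of the state decay. A useful answer has two parts: a controller that achieves some rate, and a certificate that no controller does much better. The second part is harder, because it concerns all controllers, including those with arbitrarily large gains.

The qualitative theory is classical. Mean-square stabilizability can be tested by Riccati iterations \citep{DeKoning} or by linear matrix inequalities \citep{Boyd}, and its open-loop and closed-loop versions are equivalent \citep{Ni}. After a rescaling of the coefficients, these results show that constant gains approach the optimal rate, and that its value can be located by bisection over feasibility problems. They do not show that the rate is attained, nor that the boundary of feasibility can be certified in a way that survives small errors in the data.

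Following the work of \citet{Hu} on switched systems, \citet{JNW} study the optimal rate through the eigenvalue problem $\Phi(P)=\gamma P$ for the homogeneous Riccati operator $\Phi$. Their Regularized Normalized Value Iteration (RNVI) computes a positive-definite fixed point $P^{(\tau)}$ of a perturbed problem. Their main result, Theorem~5 there, extracts from it two numbers such that
\begin{equation}\label{old}
\sqrt{L_\tau}\le\rho^*_{\rm fb}\le\sqrt{U_\tau},
\end{equation}
where $\rho^*_{\rm fb}$ is the optimal rate over state-feedback policies. They prove that the gap closes along sequences $\tau\downarrow0$ on which $P^{(\tau)}$ has a positive-definite limit. Under boundedness and regularity assumptions, they also derive a necessary condition for a persistent gap. Three of their hundred random instances show such a gap.

Several neighbouring theories are relevant. Nonlinear Perron--Frobenius theory provides eigenvectors and Collatz--Wielandt formulas for order-preserving homogeneous maps \citep{LN,AGN}, and \citet{LuZhang} prove continuity of the cone spectral radius in finite dimensions. These results require a map that is continuous on the closed cone. The operator $\Phi$ is in general discontinuous at singular matrices, and the optimal rate can jump. For finite families of nonnegative matrices with interchangeable rows, state-dependent optimal growth rates are described by \citet{Zijm}, whereas our gains range over a noncompact set. In continuous time, \citet{SYZ} characterize the subspace of stabilizable initial states and show that one gain stabilizes all of them. We use a discrete-time version of that result as a first step.

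Three questions about \eqref{old} thus remain. Do an optimal controller and an exact eigenmatrix exist? Which bound is responsible for a persistent gap? Can that bound be repaired? Our contributions are as follows.
\begin{enumerate}
\item \textbf{Attainment on both sides}

For every system, a single constant gain is optimal from every initial state (Theorem~\ref{thm:attain}). The squared optimal rate is the largest eigenvalue of $\Phi$ on the semidefinite cone (Theorem~\ref{thm:eig}).

\item \textbf{Exact behaviour of the bounds in \eqref{old}}

The upper bound always converges to the optimal rate, with the sharp worst-case order $\tau^{1/(2n-1)}$ on the squared scale (Theorem~\ref{thm:bounds}). The lower bound does so exactly when no nonzero initial state admits a rate better than the optimal uniform rate (Theorem~\ref{thm:oldgap}).

\item \textbf{Certificates that are tight at every point of continuity}

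We define bounds $L_{\tau,N}\ge L_\tau$ and $U_{\tau,N}\le U_\tau$ from the same fixed point. Under the input rank assumption of \citet{JNW}, our main result (Theorem~\ref{thm:main}) shows that their gap closes exactly at the systems where the optimal rate is continuous. It identifies these systems by a subspace condition, shows that they are generic, and gives the order $\log N/N$ for small fixed $\tau$. At the remaining systems our lower bound is not tight, and neither is any family of continuous lower bounds (Corollary~\ref{cor:nogo}).
\end{enumerate}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:exact} proves the attainment results, and Section~\ref{sec:cert} constructs and analyses the bounds. Section~\ref{sec:ex} gives examples in closed form, and Section~\ref{sec:concl} concludes. The appendix contains the perturbation argument for Theorem~\ref{thm:main}.

\textbf{Notations.} $\mathbb S^n$ and $\mathbb S^n_+$ are the real symmetric and positive semidefinite matrices, ordered by $\preceq$. We write $Y[x]:=x^\top Yx$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms. For a tuple $F=(F_i)$, put $\|F\|_F^2:=\sum_i\|F_i\|_F^2$. The Moore--Penrose inverse is $(\cdot)^\dagger$, the coordinate vectors are $e_j$, and $\log0:=-\infty$. Constants in $O(\cdot)$ and $\asymp$ may depend on the system.

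\section{Problem Formulation}\label{sec:problem}

We study the system
\begin{equation}\label{sys}
x_{k+1}=\sum_{i=0}^d\omega_{i,k}\,(A_ix_k+B_iu_k),\qquad x_k\in\R^n,\quad u_k\in\R^m.
\end{equation}
Here $\omega_{0,k}=1$. The vectors $(\omega_{1,k},\dots,\omega_{d,k})$ are i.i.d.\ with zero mean and identity covariance, and are independent of $x_0\in L^2$. The model of \citet{JNW} is the Gaussian case with $d=1$ and $(A_0,A_1,B_0,B_1)=(A,\sigma\bar A,B,\sigma\bar B)$. We keep their nondegeneracy assumption throughout.

\begin{assumption}\label{ass}
$\bigcap_i\ker B_i=\{0\}$.
\end{assumption}

Deleting the common kernel of the $B_i$ changes neither the trajectories nor the possible closed loops. We do this tacitly for auxiliary systems, which may then have $m=0$.

A control is admissible if each $u_k$ is square integrable and measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $x_0$ and the noise before time $k$. A policy assigns an admissible control to each $x_0$.

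\begin{definition}[\citealp{JNW}]
The rate $\rho(u)$ of a policy is the infimum of all $\rho>0$ for which some $\kappa$ satisfies $\E|x_k|^2\le\kappa\rho^{2k}\E|x_0|^2$ for all $x_0$ and $k$. Its infimum over all policies is $\rho^*$, and its infimum over policies $u_k=\mu_k(x_k)$ is $\rho^*_{\rm fb}$. For $x_0\ne0$ in $L^2$, put $J(x_0,u):=\limsup_k k^{-1}\log(\E|x_k|^2/\E|x_0|^2)$.
\end{definition}

For $Y\in\mathbb S^n$, define
\[
\cM_Y(x,u):=\sum_iY[A_ix+B_iu],\qquad R(Y):=\sum_iB_i^\top YB_i,
\]
so that $\E\big(Y[x_{k+1}]\mid\mathcal F_k\big)=\cM_Y(x_k,u_k)$. If $Y\succeq0$ or $R(Y)\succ0$, the formula
\[
\Phi(Y)[x]:=\min_u\cM_Y(x,u)
\]
defines $\Phi(Y)\in\mathbb S^n$. A minimizer is $u=-K(Y)x$, where $K(Y):=R(Y)^\dagger\sum_iB_i^\top YA_i$. On this domain, $\Phi$ is order preserving, positively homogeneous and superadditive, being a minimum of linear functions of $Y$. Where $R(Y)\succ0$, it is jointly continuous in $Y$ and the coefficients.

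For a tuple $F=(F_0,\dots,F_d)$ of square matrices, put
\[
\cL_F(Y):=\sum_iF_i^\top YF_i,\qquad \cL_F^*(Y):=\sum_iF_iYF_i^\top,\qquad a_k(F):=\|\cL_F^k(I)\|^{1/2}.
\]
The number $a_k(F)$ is the $L^2$ gain of $k$ steps of $x_{k+1}=\sum_i\omega_{i,k}F_ix_k$. The spectral radius of $\cL_F$ is $\varrho(F):=\lim_ka_k(F)^{2/k}$, and it is continuous in $F$. We call $F$ irreducible if its members have no common invariant subspace other than $\{0\}$ and the whole space.

A gain $K$ gives the closed loop $F^K:=(A_i-B_iK)_i$, and we abbreviate $\cL_K:=\cL_{F^K}$ and $\varrho(K):=\varrho(F^K)$. The policy $u_k=-Kx_k$ has rate $\rho(K)=\sqrt{\varrho(K)}$. We have $\Phi(Y)\preceq\cL_K(Y)$, with equality for $K=K(Y)$. A subspace $\cN$ is \emph{$K$-invariant} if all $F_i^K$ preserve it. In that case $\varrho(K|\cN)$ refers to the restricted tuple, with value $0$ when $\cN=\{0\}$. The following facts are standard.

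\begin{lemma}\label{lem:basic}
Let $F$ be a tuple and let $\lambda\ge0$.
\begin{itemize}
\item[i)] Both $\cL_F$ and $\cL_F^*$ have a nonzero semidefinite eigenmatrix for the eigenvalue $\varrho(F)$. If $F$ is irreducible, that of $\cL_F$ is positive definite.
\item[ii)] If $P\succ0$ satisfies $\cL_F(P)\preceq\lambda P$ or $\cL_F^*(P)\preceq\lambda P$, then $a_k(F)^2=O(\lambda^k)$. If the matrix inequality is strict, then $\varrho(F)<\lambda$.
\item[iii)] If $F$ is block upper triangular with diagonal blocks $F'$ and $F''$, then $\varrho(F)=\max\{\varrho(F'),\varrho(F'')\}$. If also $a_k(F')^2=O(\lambda^k)$ and $\varrho(F'')<\lambda$, then $a_k(F)^2=O(\lambda^k)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim in i) is the Perron--Frobenius theorem for linear maps preserving a proper cone \citep[Chapter~1]{BP}. The kernel of a semidefinite eigenmatrix of $\cL_F$ is invariant under all $F_i$, which gives the second. Part ii) follows by iterating the inequality and using $\Tr\cL_F^k(I)=\Tr(\cL_F^*)^k(I)$. For iii), variation of constants and the triangle inequality in $L^2$ give a constant $c$ with
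\[
\max\{a_k(F'),a_k(F'')\}\le a_k(F)\le a_k(F')+a_k(F'')+c\sum_{j<k}a_{k-1-j}(F')\,a_j(F'').\qedhere
\]
\end{proof}

\section{Exact Characterization of the Optimal Stabilizing Rate}\label{sec:exact}

\subsection{Rates of Individual Initial States}

For a deterministic initial state $x$ and for $\lambda>0$, let
\[
\gamma(x):=\inf_u\limsup_{k\to\infty}\big(\E|x_k|^2\big)^{1/k},\qquad \cW_\lambda:=\{x:\gamma(x)<\lambda\}.
\]
Define $X_{\lambda,0}:=0$ and $\lambda X_{\lambda,N+1}:=I+\Phi(X_{\lambda,N})$. These matrices are nondecreasing in $N$, and are continuous and nonincreasing in $\lambda$. Put $v_\lambda(x):=\sup_NX_{\lambda,N}[x]\in[0,\infty]$. Along any admissible trajectory, $\lambda\E X_{\lambda,N+1}[x_k]\le\E|x_k|^2+\E X_{\lambda,N}[x_{k+1}]$. Iteration and monotone convergence give
\begin{equation}\label{dp}
\E\,v_\lambda(x_0)\le\sum_{k\ge0}\lambda^{-k-1}\E|x_k|^2.
\end{equation}
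The next lemma is the discrete-time counterpart of Theorems~4.1 and~4.5 of \citet{SYZ}.

\begin{lemma}\label{lem:value}
The set $\cW_\lambda$ equals $\{v_\lambda<\infty\}$. It is a subspace on which $v_\lambda$ is a positive-definite quadratic form. There is a gain $K$ such that $\cW_\lambda$ is $K$-invariant, $\varrho(K|\cW_\lambda)<\lambda$, and
\begin{equation}\label{lyap}
\lambda v_\lambda(x)\ge|x|^2+\sum_iv_\lambda(F_i^Kx),\qquad x\in\cW_\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sqrt{v_\lambda}$ is a supremum of seminorms, $\cW:=\{v_\lambda<\infty\}$ is a subspace. On it, $v_\lambda$ is a limit of quadratic forms, and $v_\lambda(x)\ge|x|^2/\lambda$. Let $K_N:=K(X_{\lambda,N})$. For $x\in\cW$ and $1\le N'\le N$,
\[
\lambda v_\lambda(x)\ge\lambda X_{\lambda,N+1}[x]\ge|x|^2+\cM_{X_{\lambda,N'}}(x,-K_Nx).
\]
The case $N'=1$ and Assumption~\ref{ass} show that $K_Nx$ is bounded. Hence a subsequence of $K_N$ converges on $\cW$ to the restriction of some gain $K$. Pass to this limit and then let $N'\to\infty$. This gives \eqref{lyap} on $\cW$. So $\cW$ is $K$-invariant, $\varrho(K|\cW)<\lambda$ by Lemma~\ref{lem:basic}, and $\cW\subseteq\cW_\lambda$. The reverse inclusion follows from \eqref{dp}.
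\end{proof}

The subspaces $\cW_\lambda$ are nested. Therefore $\gamma$ takes only finitely many values $\gamma_1<\dots<\gamma_s$ on nonzero vectors, and the sets $\cV_j:=\{\gamma\le\gamma_j\}$ form a flag
\[
\{0\}=:\cV_0\subsetneq\cV_1\subsetneq\dots\subsetneq\cV_s=\R^n.
\]
Put $\gamma^*:=\gamma_s$, and call $\cV:=\cV_{s-1}$ the \emph{fast subspace}. Thus $\cV=\cW_{\gamma^*}$ if $\gamma^*>0$, and $\cV=\{0\}$ if $\gamma^*=0$. Every policy has $\rho(u)^2\ge\gamma^*$, so Lemma~\ref{lem:value} with $\lambda>\gamma^*$ yields
\begin{equation}\label{equal}
(\rho^*)^2=(\rho^*_{\rm fb})^2=\inf_K\varrho(K)=\gamma^*.
\end{equation}
This is a rescaled form of the known equivalence of open-loop and closed-loop stabilizability \citep{Ni}. We now show that the infimum is a minimum.

\subsection{An Optimal Constant Gain and an Exact Eigenmatrix}

Let $\cN\ne\R^n$ be $K$-invariant, and let the columns of $Q$ be an orthonormal basis of $\cN^\perp$. The \emph{quotient by $\cN$} is the system with coefficients $\hat A_i:=Q^\top F_i^KQ$ and $\hat B_i:=Q^\top B_i$. Its quantities carry a hat. The identity $Q^\top(A_ix+B_iu)=\hat A_iQ^\top x+\hat B_i(u+Kx)$ has three consequences.
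\begin{itemize}
\item[(Q1)] Trajectories project to trajectories, so $\hat\gamma^*\le\gamma^*$.
\item[(Q2)] $\Phi(QPQ^\top)=Q\hat\Phi(P)Q^\top$ for $P\succeq0$.
\item[(Q3)] For any gain $\hat K$ of the quotient, $K+\hat KQ^\top$ agrees with $K$ on $\cN$. Its closed loop is block upper triangular, with diagonal blocks $F^K|\cN$ and $(\hat A_i-\hat B_i\hat K)_i$.
\end{itemize}

\begin{theorem}\label{thm:attain}
There is a gain $K^*$ such that each $\cV_j$ is $K^*$-invariant and $\varrho(K^*|\cV_j)=\gamma_j$, $j=1,\dots,s$. In particular,
\[
\rho(K^*)=\rho^*_{\rm fb}=\rho^*.
\]
For every $x_0\ne0$ in $L^2$, the control $u_k=-K^*x_k$ minimizes $J(x_0,\cdot)$ over all admissible controls. The minimum is $\log\gamma_j$, where $j$ is the least index with $x_0\in\cV_j$ almost surely.
\end{theorem}

\begin{proof}
Minimizing sequences of gains may diverge, as in Section~\ref{ex:div}. We therefore take limits of covariances instead.

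\textbf{Step 1: An invariant subspace with rate at most $\gamma^*$.}
Choose $K_l$ with $\varrho(K_l)\to\gamma^*$. Let $S_l\succeq0$ satisfy $\Tr S_l^2=1$ and $\cL^*_{K_l}(S_l^2)=\varrho(K_l)S_l^2$. With $W_l:=K_lS_l$, this reads
\[
\sum_i(A_iS_l-B_iW_l)(A_iS_l-B_iW_l)^\top=\varrho(K_l)S_l^2.
\]
Taking traces and using Assumption~\ref{ass}, we see that $W_l$ is bounded. Let $(S,W)$ be a limit point of $(S_l,W_l)$, and put $K:=WS^\dagger$. Then $F_i^KS=(A_iS-B_iW)S^\dagger S$, and $S^\dagger S$ is an orthogonal projection. Hence $\cL_K^*(S^2)\preceq\gamma^*S^2$. Evaluating on $\ker S$ shows that all $(F_i^K)^\top$ preserve $\ker S$. So $\cN:=\im S\ne\{0\}$ is $K$-invariant, and $\varrho(K|\cN)\le\gamma^*$ by Lemma~\ref{lem:basic}.

\textbf{Step 2: Attainment of $\gamma^*$.}
We use induction on $n$. If $\cN=\R^n$, the gain of Step~1 is optimal. Otherwise the quotient by $\cN$ has an optimal gain $\hat K$. By (Q1), (Q3) and Lemma~\ref{lem:basic}, $\varrho(K+\hat KQ^\top)\le\gamma^*$.

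\textbf{Step 3: The whole flag.}
Suppose that $K$ has the required property on $\cV_1,\dots,\cV_{j-1}$. For all $\lambda$ slightly above $\gamma_j$ we have $\cV_j=\cW_\lambda$. Let $K_\lambda$ be the corresponding gains from Lemma~\ref{lem:value}. Redefine $K$ to agree with one of them on a complement of $\cV_{j-1}$ in $\cV_j$. Then $\cV_j$ is $K$-invariant.

Consider the system with state space $\cV_j$, input space $\{u:B_iu\in\cV_j\text{ for all }i\}$ and coefficients $(F_i^K,B_i)$. Each $(K_\lambda-K)|\cV_j$ is a gain for this system, so its squared optimal rate is at most $\gamma_j$. Apply Step~2 to its quotient by $\cV_{j-1}$. By (Q1) and (Q3), we can modify $K$, without changing it on $\cV_{j-1}$, so that $\cV_j$ remains invariant and $\varrho(K|\cV_j)\le\gamma_j$. Equality holds by the definition of $\gamma_j$. Induction on $j$ gives $K^*$.

Finally, if $x_0\in\cV_j$ almost surely, then $K^*$ achieves $J\le\log\gamma_j$. If some control achieves $J<\log\gamma_j$, then \eqref{dp} with $\lambda=\gamma_j$ gives $x_0\in\cW_{\gamma_j}=\cV_{j-1}$ almost surely.
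\end{proof}

\begin{remark}
\citet[Section~2]{JNW} discuss the possibility that $\rho^*=0$ is not attained. Theorem~\ref{thm:attain} excludes it: if $\rho^*=0$, then $\cL_{K^*}$ is nilpotent.
\end{remark}

\begin{theorem}\label{thm:eig}
There is a nonzero $P^*\succeq0$ with $\Phi(P^*)=\gamma^*P^*$, and
\[
\min_K\varrho(K)=(\rho^*)^2=\max\{\gamma:\Phi(P)=\gamma P\text{ for some nonzero }P\succeq0\}.
\]
\end{theorem}

\begin{proof}
If $\Phi(P)=\gamma P$ with $0\ne P\succeq0$, then $\cL_{K^*}^k(P)\succeq\gamma^kP$, so $\gamma\le\gamma^*$. It remains to find $P^*$. If $\gamma^*=0$, the eigenmatrix of $\cL_{K^*}$ from Lemma~\ref{lem:basic} satisfies $0\preceq\Phi(P)\preceq\cL_{K^*}(P)=0$. Let $\gamma^*>0$, and use induction on $n$.

Let $\cN$ be a minimal nonzero $K^*$-invariant subspace. If $\cN\ne\R^n$ and the quotient by $\cN$ has $\hat\gamma^*=\gamma^*$, then (Q2) lifts an eigenmatrix of the quotient, and we are done. Otherwise, either $\cN=\R^n$ or $\hat\gamma^*<\gamma^*$. The tuple $F^{K^*}|\cN$ is irreducible. So in both cases Lemma~\ref{lem:basic} and (Q3) give a gain $K$ for which the operators $(\gamma^*)^{-k}\cL_K^k$ are bounded.

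Since $\cW_{\gamma^*}\ne\R^n$, the matrices $X_N:=X_{\gamma^*,N}$ have $\Tr X_N\to\infty$. They satisfy $|x|^2+\cM_{X_N}(x,u)\ge\gamma^*X_N[x]$ for all $(x,u)$. Hence a limit point $P_0\ne0$ of $X_N/\Tr X_N$ satisfies $\Phi(P_0)\succeq\gamma^*P_0$. The sequence $P_k:=(\gamma^*)^{-k}\Phi^k(P_0)$ is then nondecreasing. It is bounded because $\Phi^k(P_0)\preceq\cL_K^k(P_0)$. Let $P^*$ be its limit.

As $\im P_k\subseteq\im P^*$, for each $\eta\in(0,1)$ we eventually have $(1-\eta)P^*\preceq P_k\preceq P^*$. Monotonicity and homogeneity give $\Phi(P_k)\to\Phi(P^*)$. Since $\Phi(P_k)=\gamma^*P_{k+1}$, the theorem follows.
\end{proof}

\section{Regularized Fixed Points and Tight Certificates}\label{sec:cert}

\subsection{The Regularization Path}

For $\tau\in(0,1)$, put $\varepsilon:=\tau/(n(1-\tau))$. RNVI iterates the map
\[
\Psi_\tau(P):=\frac{\Phi(P)+\varepsilon I}{\Tr(\Phi(P)+\varepsilon I)}
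\]
on positive-definite matrices of trace one. For a fixed point $P=P^{(\tau)}$, the numbers in \eqref{old} are determined by
\begin{equation}\label{fix}
\Phi(P)+\varepsilon I=U_\tau P,\qquad L_\tau=\lambda_{\min}\big(P^{-1}\Phi(P)\big)=U_\tau-\frac{\varepsilon}{\lambda_{\min}(P)}.
\end{equation}
For $\lambda>\gamma^*$, Lemma~\ref{lem:value} shows that $X_\lambda:=\lim_NX_{\lambda,N}\succ0$ exists. It solves $\lambda X_\lambda=I+\Phi(X_\lambda)$.

Global convergence of RNVI is proved in \citet{JNW} under a Lipschitz condition that holds for $\tau$ near one. The concavity argument of \citet{Krause} removes this restriction; see \citet{GQ} for related contraction properties of Riccati maps. Let $d_H(P,P'):=\log\big(\lambda_{\max}(P^{-1}P')/\lambda_{\min}(P^{-1}P')\big)$ be Hilbert's metric, and let $C_A:=\|\sum_iA_iA_i^\top\|$.

\begin{proposition}\label{prop:path}
For every $\tau\in(0,1)$, the map $\Psi_\tau$ contracts $d_H$ by the factor $C_A/(C_A+\varepsilon)$. Hence $P^{(\tau)}$ exists and is unique, and RNVI converges to it linearly from every initial point. Moreover,
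\[
\gamma^*\le\varrho\big(K(P^{(\tau)})\big)<U_\tau,\qquad P^{(\tau)}=\varepsilon X_{U_\tau},
\]
and $U_\tau$ decreases strictly to $\gamma^*$ as $\tau\downarrow0$.
\end{proposition}

\begin{proof}
Write $T(P):=\Phi(P)+\varepsilon I$ and $\theta:=\varepsilon/(C_A+\varepsilon)$. For $P\succ0$ of trace one, $\Phi(P)\preceq C_AI$, so $\varepsilon I\succeq\theta T(P)$. If $P'\succeq aP$ also has trace one and $a>0$, then $a\le1$ and
\[
T(P')\succeq aT(P)+(1-a)\varepsilon I\succeq\big((1-\theta)a+\theta\big)T(P)\succeq a^{1-\theta}T(P).
\]
Exchanging $P$ and $P'$ gives the contraction factor $1-\theta$. The trace-one positive-definite matrices are complete for $d_H$, so Banach's theorem applies.

Let $\lambda:=U_\tau$. Any $X\succ0$ with $\lambda X=I+\Phi(X)$ satisfies $\cL_{K(X)}(X)\prec\lambda X$, so $\varrho(K(X))<\lambda$. The matrix $P^{(\tau)}/\varepsilon$ is such a solution, and hence $\lambda>\gamma^*$. Two such solutions satisfy $\lambda(X'-X)\preceq\cL_{K(X)}(X'-X)$. Iterating gives $X'\preceq X$, and by symmetry $X'=X$. Thus $P^{(\tau)}=\varepsilon X_\lambda$ and $\Tr X_{U_\tau}=1/\varepsilon$. The last claim follows because $\Tr X_\lambda$ is finite and nonincreasing on $(\gamma^*,\infty)$.
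\end{proof}

\subsection{Reflected Performance Bounds}

A positive-definite test matrix bounds the decay of every initial state from below. It therefore cannot certify more than $\gamma_1$. An indefinite matrix, as in Chetaev's instability theorem \citep[Chapter~4]{Khalil}, constrains only the states on which it is positive. We obtain suitable indefinite matrices directly from $P^{(\tau)}$.

\begin{definition}
Fix an orthonormal eigendecomposition $P^{(\tau)}=\sum_jp_j(\tau)\xi_j\xi_j^\top$ with $p_1(\tau)\le\dots\le p_n(\tau)$. The \emph{reflections} of $P^{(\tau)}$ are
\[
Y_{\tau,l}:=-\sum_{j\le l}p_j(\tau)\xi_j\xi_j^\top+\sum_{j>l}p_j(\tau)\xi_j\xi_j^\top,\qquad l=0,\dots,n-1.
\]
For $N\ge1$, let $L_{\tau,N}$ be the supremum of all $\nu>0$ such that some reflection $Y$ satisfies
\begin{equation}\label{cert}
R\big(\Phi^k(Y)\big)\succ0\quad(0\le k<N),\qquad \Phi^N(Y)\succ\nu^NY,
\end{equation}
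with $\sup\emptyset:=0$. Let $U_{\tau,N}:=\lambda_{\max}\big((P^{(\tau)})^{-1}\Phi^N(P^{(\tau)})\big)^{1/N}$.
\end{definition}

For a given $Y$, the admissible values of $\nu^N$ form an interval whose nonzero endpoints are eigenvalues of $Y^{-1}\Phi^N(Y)$. Each reflection thus requires $N$ Riccati steps, one eigenvalue problem and at most $n$ definiteness tests. No knowledge of $\cV$ is needed.

To estimate the upper bounds, we use a mean-square analogue of the uniform product bounds for the joint spectral radius. Those bounds also start from a diagonal scaling of a nearly extremal norm; see the account in \citet[Section~2]{CS}. The averaging step below is a standard Schur multiplier argument \citep[Chapter~5]{Bhatia}.

\begin{lemma}\label{lem:growth}
For a tuple $F$ of $n\times n$ matrices, $\beta\ge\|F\|_F$ and $M\ge1$,
\[
a_k(F)\le M^{n-1}\big(\sqrt{\varrho(F)}+\beta/M\big)^k,\qquad k\ge0.
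\]
\end{lemma}

\begin{proof}
Fix $\lambda>\varrho(F)$. The matrix $P:=\sum_{k\ge0}\lambda^{-k}\cL_F^k(I)$ satisfies $\cL_F(P)\preceq\lambda P$. In a suitable orthonormal basis, $P=T^2$ with $T=\diag(t_a)$ and $0<t_1\le\dots\le t_n$. Then $G:=TFT^{-1}$ has $a_1(G)\le\sqrt\lambda$.

Factor $T=DW$ with $D=\diag(\delta_a)$, $W=\diag(w_a)$, $\delta_1=1$ and $\delta_{a+1}/\delta_a=\min\{M,t_{a+1}/t_a\}$. The $w_a$ are nondecreasing, and $w_a<w_b$ implies $\delta_b\ge M\delta_a$. With a standard Cauchy variable $\zeta$, put
\[
F':=DFD^{-1}=W^{-1}GW,\qquad G':=\E\big[W^{\mathrm i\zeta}GW^{-\mathrm i\zeta}\big].
\]
The functional $a_1$ is the spectral norm of the stacked matrices and is invariant under unitary conjugation. So $a_1(G')\le\sqrt\lambda$. Also $(G'_i)_{ab}=\min\{w_a/w_b,w_b/w_a\}(G_i)_{ab}$. This equals $(F'_i)_{ab}$ if $w_a\ge w_b$. If $w_a<w_b$, then
\[
|(F'_i-G'_i)_{ab}|=(1-w_a^2/w_b^2)\,|(F'_i)_{ab}|\le|(F_i)_{ab}|/M.
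\]
Hence $a_1(F')\le\sqrt\lambda+\beta/M$. Now use $a_k(F)\le\|D\|\|D^{-1}\|a_1(F')^k$ and let $\lambda\downarrow\varrho(F)$.
\end{proof}

\begin{theorem}\label{thm:bounds}
For every system, every $\tau\in(0,1)$ and every $N\ge1$,
\begin{equation}\label{chain}
L_\tau\le L_{\tau,N}\le(\rho^*)^2\le U_{\tau,N}\le U_\tau.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[i)] For every gain $K$, including $K^*$, and every $\beta\ge\max\{\|F^K\|_F,\sqrt{U_\tau}\}$,
\begin{equation}\label{explicit}
\rho(K)\ge\sqrt{U_\tau}-2\beta\left(\frac{\tau}{(1-\tau)\beta\sqrt{U_\tau}}\right)^{1/(2n-1)}.
\end{equation}
\item[ii)] $U_\tau-(\rho^*)^2=O(\tau^{1/(2n-1)})$ as $\tau\downarrow0$.
\item[iii)] For fixed $\tau$, $U_{\tau,N}-(\rho^*)^2=O(\log N/N)$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $P:=P^{(\tau)}$. By \eqref{fix}, $L_\tau^kP\preceq\Phi^k(P)\preceq U_\tau^kP$. Since $Y_{\tau,0}=P$, this gives the outer inequalities in \eqref{chain}.

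Let $Y$ be any symmetric matrix that satisfies \eqref{cert} and has $Y[x]>0$ for some $x$. Then $\cL_{K^*}^N(Y)\succeq\Phi^N(Y)\succeq\nu^NY$. So $\cL_{K^*}^{jN}(Y)[x]\ge\nu^{jN}Y[x]$ for all $j$, and $\nu\le\gamma^*$. This proves the second inequality. For the third, scale the eigenmatrix of Theorem~\ref{thm:eig} so that $P-P^*$ is semidefinite and singular. Then $(\gamma^*)^NP^*\preceq\Phi^N(P)\preceq U_{\tau,N}^NP$, and we evaluate on $\ker(P-P^*)$.

For i), put $\lambda:=U_\tau$ and $h:=\sqrt\lambda-\rho(K)$. We may assume $h>0$. Apply Proposition~\ref{prop:path}, \eqref{dp}, and Lemma~\ref{lem:growth} with $M:=2\beta/h\ge1$:
\[
\frac{1-\tau}{\tau}=\frac{\Tr X_\lambda}{n}\le\sum_{k\ge0}\lambda^{-k-1}a_k(F^K)^2\le\frac{M^{2n-2}}{\lambda-(\sqrt\lambda-h/2)^2}\le\frac{2M^{2n-2}}{h\sqrt\lambda}=\frac{M^{2n-1}}{\beta\sqrt\lambda}.
\]
Solving for $h=2\beta/M$ gives \eqref{explicit}.

Now take $K=K^*$. If $\rho^*>0$, then \eqref{explicit} gives ii) at once. If $\rho^*=0$, it gives $U_\tau=O(\tau^{1/n})$, which also implies ii). Finally, $\Phi^N(P)\preceq\cL_{K^*}^N(I)$, so Lemma~\ref{lem:growth} with $M=N$ yields
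\[
U_{\tau,N}\le(\rho^*+\beta/N)^2\big(N^{2n-2}/p_1(\tau)\big)^{1/N}.
\]
This proves iii).
\end{proof}

\subsection{When the Certified Gap Closes}

Suppose that $\gamma^*>0$, and write $v:=v_{\gamma^*}$. This function is finite exactly on $\cV$. Exchanging the suprema over $N$ and $\lambda$ shows that $X_\lambda[y]\uparrow v(y)$ as $\lambda\downarrow\gamma^*$. Comparing with a fixed $X_{\lambda'}$ and then letting $\lambda'\downarrow\gamma^*$, we get
\begin{equation}\label{liminf}
\liminf_jX_{\lambda_j}[y_j]\ge v(y)\qquad\text{whenever }\gamma^*<\lambda_j\to\gamma^*\text{ and }y_j\to y.
\end{equation}
We first settle the behaviour of the original gap.

\begin{theorem}\label{thm:oldgap}
For all $\tau$, $L_\tau\le\gamma_1$. If $\gamma^*>0$, then $U_\tau-L_\tau$ decreases to $\max_{|x|=1}1/v(x)$ as $\tau\downarrow0$. In all cases, $U_\tau-L_\tau\to0$ if and only if $\cV=\{0\}$.
\end{theorem}

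\begin{proof}
Iterate $\cL_{K^*}(P^{(\tau)})\succeq L_\tau P^{(\tau)}$ and evaluate on $\cV_1$ to obtain $L_\tau\le\gamma_1$. By \eqref{fix} and Proposition~\ref{prop:path}, $U_\tau-L_\tau=1/\lambda_{\min}(X_{U_\tau})$. If $\gamma^*>0$, then \eqref{liminf} and compactness of the sphere give $\lambda_{\min}(X_\lambda)\uparrow\min_{|x|=1}v(x)$. This limit is infinite exactly when $\cV=\{0\}$. If $\gamma^*=0$, then $\cV=\{0\}$ and $0\le L_\tau\le U_\tau\to0$.
\end{proof}

We can now state the main result. Continuity refers to $\rho^*$ as a function of $(A_i,B_i)_{i=0}^d$, with $n$, $m$ and $d$ fixed.

\begin{theorem}\label{thm:main}
For a system satisfying Assumption~\ref{ass}, the following statements are equivalent.
\begin{itemize}
\item[a)] $\rho^*$ is continuous at this system.
\item[b)] No input $u\ne0$ satisfies $B_iu\in\cV$ for all $i$.
\item[c)] $U_\tau-L_{\tau,1}\to0$ as $\tau\downarrow0$.
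\item[d)] For every sufficiently small fixed $\tau$, $U_{\tau,N}-L_{\tau,N}=O(\log N/N)$ as $N\to\infty$.
\item[e)] $\sup_{\tau,N}L_{\tau,N}=(\rho^*)^2$.
\end{itemize}
They hold outside a closed, nowhere dense set of coefficients of Lebesgue measure zero. If they hold and $\rho^*>0$, then, with $r:=\dim\cV$,
\begin{equation}\label{newgap}
U_\tau-L_{\tau,1}=O\big(\tau/p_{r+1}(\tau)\big)\quad\text{and}\quad\tau/p_{r+1}(\tau)\to0\qquad\text{as }\tau\downarrow0.
\end{equation}
\end{theorem}

By \eqref{fix}, the original gap is of order $\tau/p_1(\tau)$. Thus reflection removes exactly the $r$ eigenvalues that keep it open.

\begin{proof}
The implication a)$\Rightarrow$b) is proved in Appendix~\ref{app}. By \eqref{chain}, each of c) and d) implies e).

Assume e). By \eqref{equal}, $\gamma^*$ is an infimum of continuous functions of the coefficients, so it is upper semicontinuous. If $\gamma^*=0$, this gives a). Otherwise \eqref{cert} holds for values of $\nu$ arbitrarily close to $\gamma^*$. With $Y$, $N$ and $\nu$ fixed, these strict inequalities persist under small changes of the coefficients. The proof of Theorem~\ref{thm:bounds} then shows that nearby systems have $\gamma^*\ge\nu$. So a) holds.

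The inequality $\gamma^*<\lambda$ holds exactly when some $K$ and some $P\succ0$ satisfy $\cL_K(P)\prec\lambda P$. Hence $\gamma^*$ is a semialgebraic function of the coefficients, by the Tarski--Seidenberg theorem. Such a function is continuous outside a closed semialgebraic set of lower dimension \citep[Chapter~2]{BCR}. This proves the genericity claim.

It remains to derive c), d) and \eqref{newgap} from b). If $\gamma^*=0$, then c) and d) follow from Theorem~\ref{thm:bounds}. Let $\gamma^*>0$.

\textbf{Step 1: Splitting the spectrum of $X_\lambda$.}
Let $\Pi$ be the orthogonal projection onto $\cV$. Let $\Pi_\lambda$ project onto the span of the first $r$ eigenvectors of $X_\lambda$, in increasing order of the eigenvalues. Let $z_\lambda$ be the next eigenvalue, and put $H_\lambda:=X_\lambda\Pi_\lambda$. Thus
\begin{equation}\label{split}
X_\lambda\succeq z_\lambda(I-\Pi_\lambda).
\end{equation}
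We claim that, as $\lambda\downarrow\gamma^*$,
\begin{equation}\label{limits}
z_\lambda\to\infty,\qquad\Pi_\lambda\to\Pi,\qquad H_\lambda[y]\to v(\Pi y)\quad(y\in\R^n).
\end{equation}
Since $X_\lambda[x]\le v(x)$ on the $r$-dimensional space $\cV$, the Courant--Fischer theorem shows that $H_\lambda$ is bounded. It also gives $z_\lambda\ge\min\{X_\lambda[x]:x\perp\cV,\ |x|=1\}$, which tends to infinity by \eqref{liminf}. Evaluating \eqref{split} on $\cV$ gives $(I-\Pi_\lambda)\Pi\to0$. The two projections have equal rank, so $\Pi_\lambda\to\Pi$.

It follows that $H_\lambda(I-\Pi)\to0$, and so $H_\lambda[y]=H_\lambda[\Pi y]+o(1)\le v(\Pi y)+o(1)$. On the other hand, $H_\lambda[y]=X_\lambda[\Pi_\lambda y]$ has lower limit at least $v(\Pi y)$ by \eqref{liminf}. This proves \eqref{limits}.

\textbf{Step 2: The reflection is a strict certificate.}
Put $Y_\lambda:=X_\lambda-2H_\lambda$, so that $Y_{\tau,r}=\varepsilon Y_{U_\tau}$. We claim that there is $t>0$ such that, for all $\lambda>\gamma^*$ close to $\gamma^*$, the quadratic form
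\[
q(x,u):=\cM_{Y_\lambda}(x,u)-\mu Y_\lambda[x],\qquad\mu:=\lambda-t/z_\lambda,
\]
is positive definite on $\R^{n+m}$. Using $\Phi(X_\lambda)=\lambda X_\lambda-I$, write
\[
q(x,u)=g(x,u)+\frac{t}{z_\lambda}X_\lambda[x]+f(x,u),
\]
where
\[
g(x,u):=\cM_{X_\lambda}(x,u)-\Phi(X_\lambda)[x]\ge0,\qquad f(x,u):=2\mu H_\lambda[x]-2\cM_{H_\lambda}(x,u)-|x|^2.
\]

Suppose that the claim is false. For $t=j=1,2,\dots$, choose $\lambda_j\in(\gamma^*,\gamma^*+1/j)$ with $z_j:=z_{\lambda_j}\ge j^2$, and a unit vector $(x_j,u_j)$ at which $q\le0$. Then $\mu_j\to\gamma^*$. Along a subsequence, $(x_j,u_j)$ tends to a unit vector $(x,u)$. Let $g_j$ and $f_j$ be the corresponding values of $g$ and $f$. We have $f_j\le0$, and $f_j$ is bounded. Hence $g_j=O(1)$ and $X_{\lambda_j}[x_j]=O(z_j/j)$. Consequently,
\[
\cM_{X_{\lambda_j}}(x_j,u_j)\le g_j+\lambda_jX_{\lambda_j}[x_j]=o(z_j).
\]
By \eqref{split} and \eqref{limits}, $x\in\cV$ and $A_ix+B_iu\in\cV$ for all $i$.

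Let $K$ be the gain of Lemma~\ref{lem:value} for $\cW_{\gamma^*}=\cV$. Then $B_i(u+Kx)\in\cV$ for all $i$. So b) forces $u=-Kx$, and in particular $x\ne0$. Now \eqref{limits} and \eqref{lyap} give
\[
\lim_jf_j=2\Big(\gamma^*v(x)-\sum_iv(F_i^Kx)\Big)-|x|^2\ge|x|^2>0,
\]
a contradiction.

Positive definiteness of $q$ means that $R(Y_\lambda)\succ0$ and $\Phi(Y_\lambda)\succ\mu Y_\lambda$. For $\lambda=U_\tau$ we have $z_\lambda=p_{r+1}(\tau)/\varepsilon$. Thus $U_\tau-L_{\tau,1}\le t\varepsilon/p_{r+1}(\tau)\to0$, which proves \eqref{newgap} and c).

\textbf{Step 3: Semidefinite certificates with kernel $\cV$.}
Take the quotient by the $K^*$-invariant subspace $\cV$, so that $QQ^\top=I-\Pi$. Apply Lemma~\ref{lem:value} to it with $\lambda=\gamma^*$, and let $\hat K$ be the resulting gain. By (Q3) and Lemma~\ref{lem:basic}, the subspace $\cV\oplus Q\hat\cW_{\gamma^*}$ is $(K^*+\hat KQ^\top)$-invariant, with $\varrho<\gamma^*$ on it. It therefore lies in $\cV$, and $\hat\cW_{\gamma^*}=\{0\}$. Together with (Q1), this shows that the quotient has $\hat\gamma^*=\gamma^*$ and a trivial fast subspace. Theorem~\ref{thm:oldgap}, applied to the quotient, now shows that
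\[
\phi(\eta):=\sup\big\{\delta:\ \delta I\preceq P\preceq I\text{ and }\hat\Phi(P)\succeq(\gamma^*-\eta)P\text{ for some }P\succ0\big\}
\]
is positive for $0<\eta<\gamma^*$.

The function $\phi$ is semialgebraic, and a semialgebraic function on a half-line grows at most polynomially \citep[Section~2.6]{BCR}. (\citet{LuWang} use this principle in a similar way to bound Lyapunov matrices.) Apply it to $N\mapsto1/\phi(1/N)$ and use (Q2). We obtain $a>0$ and, for all large $N$, a matrix $P_N$ with
\[
N^{-a}(I-\Pi)\preceq P_N\preceq I,\qquad\Phi(P_N)\succeq(\gamma^*-1/N)P_N.
\]

\textbf{Step 4: Iterating the reflection.}
Fix $\tau$ so small that Step~2 applies at $\lambda=U_\tau$ and $\mu>\varrho(K^*|\cV)$. This is possible because $\mu\to\gamma^*$. Write $Y:=Y_\lambda$, and choose $c>0$ with $\Phi(Y)\succeq\mu Y+cI$. Since the certificate is strict, $\mu<L_{\tau,1}\le\gamma^*$.

Let $Y'$ be the restriction of the form $Y$ to $\cV$, and let $\cL'$ be the operator of the tuple $F^{K^*}|\cV$. Then $C:=\cL'(Y')-\mu Y'\succ0$, and hence $Y'=-\sum_{k\ge0}\mu^{-k-1}(\cL')^k(C)\prec0$. So $Y$ is negative definite on $\cV$, and a Schur complement gives $c'>0$ with $Y\prec c'(I-\Pi)$.

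By monotonicity and superadditivity, induction on $k\ge1$ gives
\[
\Phi^k(Y)\succeq\mu^kY+c\,(\gamma^*-1/N)^{k-1}P_N.
\]
In particular $R(\Phi^k(Y))\succ0$, so all iterates are defined. Define $\nu_N>0$ by
\[
\nu_N^N:=(c/c')\,(\gamma^*-1/N)^{N-1}N^{-a}.
\]
Then $\nu_N=\gamma^*-O(\log N/N)$, and $\nu_N>\mu$ for large $N$. For such $N$,
\[
\Phi^N(Y)\succeq\mu^NY+\nu_N^Nc'(I-\Pi)\succeq\mu^NY+(\nu_N^N-\mu^N)c'(I-\Pi)\succ\nu_N^NY.
\]
Thus $L_{\tau,N}\ge\nu_N$. Together with part iii) of Theorem~\ref{thm:bounds}, this proves d).
\end{proof}

\begin{corollary}\label{cor:nogo}
Consider a system at which b) fails. Let $\{\ell_\alpha\}$ be any family of functions of the coefficients, each lower semicontinuous at this system and satisfying $\ell_\alpha\le\rho^*$ near it. Then $\sup_\alpha\ell_\alpha<\rho^*$ at this system.
\end{corollary}

\begin{proof}
Each $\ell_\alpha$ is at most the lower limit of $\rho^*$ at the system. This lower limit is less than $\rho^*$, because $\rho^*$ is upper semicontinuous but not continuous there.
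\end{proof}

\begin{remark}
When b) fails, Theorems~\ref{thm:attain}--\ref{thm:oldgap} still apply. The eigenmatrix $P^*$ is then an exact lower certificate, though not one that survives perturbation. Also, \eqref{explicit} gives a convergent lower bound if a bound on the size of an optimal gain is known.
\end{remark}

\section{Examples}\label{sec:ex}

All examples have $d=1$, so they belong to the model of \citet{JNW}. They are computed in closed form.

\subsection{An Open Set with a Persistent Original Gap}

Let $A_0=\diag(0,1)$, $A_1=0$, $B_0=0$ and $B_1=e_2$. For $y_2>0$ we have $\Phi(\diag(y_1,y_2))=\diag(0,y_2)$. Hence $X_\lambda=\diag(1/\lambda,1/(\lambda-1))$, $\gamma^*=1$ and $\cV=\R e_1$. Condition b) holds, and for every $\tau$,
\[
L_\tau=0,\qquad L_{\tau,1}=1=(\rho^*)^2.
\]

Now consider the four scalar equations $A_i(1,t)^\top+B_iu=\alpha_i(1,t)^\top$, $i=0,1$, in the unknowns $(t,u,\alpha_0,\alpha_1)$. They hold at the origin, with an invertible Jacobian. So nearby systems have a solution near the origin, and hence $\gamma_1\le\alpha_0^2+\alpha_1^2$ is small. By Theorem~\ref{thm:main}, their $\gamma^*$ is close to one. Their fast subspace is therefore the line through $(1,t)^\top$, and b) persists. On a whole neighbourhood we thus have
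\[
\sup_\tau L_\tau<0.01,\qquad\lim_{\tau\downarrow0}L_{\tau,1}=(\rho^*)^2>0.99.
\]

If instead $B_0=e_1$ and $B_1=0$, then $\rho^*=1$ and b) fails. This is the familiar uncontrollable mode: arbitrarily close controllable systems have $\rho^*=0$.

\subsection{Sharpness of the Convergence Orders}

Let $A_0=\mathsf J$ be the $n\times n$ upper triangular Jordan block with eigenvalue one, and let $A_1=0$, $B_0=0$ and $B_1=e_1$. Then $\Phi(P)=\mathsf J^\top P\mathsf J$, $\gamma^*=1$ and $\cV=\{0\}$. Since $\|\mathsf J^k\|_F\asymp k^{n-1}$,
\[
\Tr X_\lambda=\sum_{k\ge0}\lambda^{-k-1}\|\mathsf J^k\|_F^2\asymp(\lambda-1)^{1-2n},\qquad U_{\tau,N}^N\asymp N^{2n-2}\quad(\tau\text{ fixed}).
\]
Thus $U_\tau-1\asymp\tau^{1/(2n-1)}$ and, for $n\ge2$, $U_{\tau,N}-1\asymp\log N/N$. The orders in Theorem~\ref{thm:bounds} and in part d) of Theorem~\ref{thm:main} cannot be improved.

\subsection{Slow Closing of the One-Step Gap}

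Let $n\ge2$, $m=n-1$, $A_0=I$, $A_1=0$, $B_0u=(u,0)$ and $B_1u=(0,u)$. For $Y=\diag(y_j)$ with $R(Y)\succ0$, the matrix $\Phi(Y)$ is diagonal. Its entries are $y_j-y_j^2/(y_j+y_{j+1})$ for $j<n$, and $y_n$. Hence $\gamma^*=1$, and $X_\lambda=\diag(\chi_j)$ with
\[
\chi_n=\frac1{\lambda-1},\qquad(\lambda-1)\chi_j+\frac{\chi_j^2}{\chi_j+\chi_{j+1}}=1\quad(j<n).
\]
The recursion gives $\chi_j\le1+\sqrt{\chi_{j+1}}$. So $(\lambda-1)\chi_j\to0$ for $j<n$ as $\lambda\downarrow1$, and then $\chi_j\sim\sqrt{\chi_{j+1}}$. Therefore
\[
U_\tau-L_\tau=1/\chi_1\asymp\tau^{2^{1-n}}.
\]
Reflection alone does not help for small $\tau$, since $y_1<0$ gives $\Phi(Y)_{11}<\nu y_1$ for all $\nu\le1$. Additional Riccati steps do help: here $\cV=\{0\}$, so the gap is $O(\log N/N)$ by Theorem~\ref{thm:main}.

\subsection{Divergence of the RNVI Gains}\label{ex:div}

Let $\mathsf J$ be the $2\times2$ Jordan block as above, and let $A_0=\diag(\mathsf J,0)$, $A_1=e_2e_3^\top$, $B_0=0$ and $B_1=e_1$. Then $\gamma^*=1$, and $X_\lambda$ is block diagonal with leading block $Z=\sum_k\lambda^{-k-1}(\mathsf J^k)^\top\mathsf J^k$. Since $Z_{11}=(\lambda-1)^{-1}$ and $Z_{12}=(\lambda-1)^{-2}$,
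\[
K(P^{(\tau)})=\big(0,\ 0,\ (U_\tau-1)^{-1}\big).
\]
These gains diverge, although $K=0$ is optimal. So the optimal gain of Theorem~\ref{thm:attain} cannot in general be obtained as a limit of RNVI gains. The example also shows that RNVI gains need not be bounded, as is assumed in the structural gap analysis of \citet{JNW}.

\section{Conclusion}\label{sec:concl}

For system \eqref{sys}, the optimal stabilizing rate is always attained by a constant gain, and its square is always an eigenvalue of the homogeneous Riccati operator. The RNVI upper bound always converges to the optimal rate. A persistent gap is due to the lower bound alone, and occurs exactly when the fast subspace is nontrivial. Reflecting the small eigenvalues of the fixed point closes the gap wherever the rate is continuous in the coefficients, which is as far as continuous certificates can go. Our asymptotic constants, and the threshold for $\tau$ in Theorem~\ref{thm:main}, depend on the system. Bounding them in terms of the distance to the discontinuity set is left for future work.

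\appendix

\section{Proof of the Necessary Condition for Continuity}\label{app}

We prove a)$\Rightarrow$b) in Theorem~\ref{thm:main} by contraposition. Suppose that a unit vector $u_0$ satisfies $b_i:=B_iu_0\in\cV$ for all $i$. By Assumption~\ref{ass}, $\cV\ne\{0\}$, so $\gamma^*>0$. We construct systems that converge to the given one while their optimal rates stay a fixed distance below $\rho^*$.

Put $F:=F^{K^*}$, and choose a maximal chain of $K^*$-invariant subspaces
\[
\cV=\cN_0\subsetneq\cN_1\subsetneq\dots\subsetneq\cN_p=\R^n.
\]
In an adapted orthonormal basis, $F$ is block upper triangular with diagonal blocks $F^{(0)},\dots,F^{(p)}$. We have $\varrho(F^{(0)})<\gamma^*$. For $l\ge1$, the tuple $F^{(l)}$ is irreducible and $\varrho(F^{(l)})\le\gamma^*$. The vectors $b_i$ are supported in block $0$.

\medskip\noindent\textbf{Step 1: One input improves an irreducible block.}
Let $S$ be an irreducible tuple with $\varrho(S)\le\gamma^*$. We claim that there are columns $h_i$ and a row $\kappa'$ such that $S':=(S_i-h_i\kappa')_i$ has $\varrho(S')<\gamma^*$.

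By Lemma~\ref{lem:basic}, some $P\succ0$ satisfies $\cL_S(P)\preceq\gamma^*P$. Choose $y$ with $P[y]=1$, and put $h_i:=S_iy$ and $\kappa':=y^\top P$. Then $S'_i=S_i(I-y\kappa')$, and
\[
\cL_{S'}(P)\preceq\gamma^*(I-y\kappa')^\top P(I-y\kappa')=\gamma^*\big(P-\kappa'^\top\kappa'\big).
\]
Suppose that $\varrho(S')\ge\gamma^*$, and take $0\ne\Sigma\succeq0$ with $\cL^*_{S'}(\Sigma)=\varrho(S')\Sigma$. Pairing the last inequality with $\Sigma$ gives
\[
\varrho(S')\Tr(P\Sigma)\le\gamma^*\Tr(P\Sigma)-\gamma^*\kappa'\Sigma\kappa'^\top.
\]
Hence $\kappa'\Sigma=0$, and so $\cL_S^*(\Sigma)=\cL_{S'}^*(\Sigma)=\varrho(S')\Sigma$. Thus $\im\Sigma$ is a nonzero invariant subspace of $S$ contained in $\ker\kappa'$. This contradicts irreducibility.

\medskip\noindent\textbf{Step 2: A lower triangular comparison system.}
We construct a block \emph{lower} triangular tuple $G$ with diagonal blocks $F^{(0)},\dots,F^{(p)}$, columns $g_i$ that agree with $b_i$ in block $0$, and a row $\kappa$, such that
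\[
\gamma':=\varrho\big((G_i-g_i\kappa)_i\big)<\gamma^*.
\]
On block $0$, take $G=F^{(0)}$, $g_i=b_i$ and $\kappa=0$. Suppose that $(G,g,\kappa)$ has been built on blocks $0,\dots,l-1$. Apply Step~1 to $S=F^{(l)}$, and replace $G_i$, $g_i$ and $\kappa$ by
\[
\begin{pmatrix}G_i&0\\h_i\kappa&S_i\end{pmatrix},\qquad\begin{pmatrix}g_i\\h_i\end{pmatrix},\qquad\begin{pmatrix}\kappa&\kappa'\end{pmatrix}.
\]
The new closed loop consists of the matrices
\[
\begin{pmatrix}G_i-g_i\kappa&-g_i\kappa'\\0&S_i-h_i\kappa'\end{pmatrix},
\]
so it has $\varrho<\gamma^*$ by Lemma~\ref{lem:basic}. Induction on $l$ completes the construction.

\medskip\noindent\textbf{Step 3: Scaling.}
Let $E_i$ be the strictly block upper triangular part of $F_i$. For $t>0$, put $T_t:=\diag(I,tI,\dots,t^pI)$ and
\begin{align*}
F_i(t)&:=T_tG_iT_t^{-1}+E_i,&B_i(t)&:=B_i+(T_tg_i-b_i)u_0^\top,\\
A_i(t)&:=F_i(t)+B_i(t)K^*,&K(t)&:=K^*+u_0\kappa T_t^{-1}.
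\end{align*}
Conjugation by $T_t$ multiplies block $(a,b)$ by $t^{a-b}$. As $t\downarrow0$, we therefore have $F_i(t)\to F_i$ and $T_tg_i\to b_i$, so $(A_i(t),B_i(t))\to(A_i,B_i)$. Since $B_i(t)u_0=T_tg_i$,
\[
T_t^{-1}\big(A_i(t)-B_i(t)K(t)\big)T_t=G_i-g_i\kappa+T_t^{-1}E_iT_t\longrightarrow G_i-g_i\kappa.
\]
The function $\varrho$ is continuous and invariant under simultaneous similarity. Hence the squared optimal rates of the systems $(A_i(t),B_i(t))$ have upper limit at most $\gamma'<\gamma^*$. So $\rho^*$ is discontinuous at the given system. \qed

\end{document}
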